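# AUDIT: What Active Queries Are Worth in Contextual Bandits with a Margin, and Where to Spend Them

Claude

*Autonomous unpublished manuscript*

## Abstract

An online router picks one of $G$ generative models for each prompt and sees only that model's reward. On $B$ of the $T$ rounds it may also query all rewards, after making its choice. We determine the minimax regret of this problem up to logarithmic factors. The result covers i.i.d. prompts, any margin condition on gaps below $1/4$, and the worst policy class of a given size that contains the optimal router. Our algorithm, AUDIT, need not know the margin. It reverses the usual ambiguity rule, keeping its queries for prompts where the choice looks clear.

We then fix $G$ and a Tsybakov exponent $\alpha$, and find the regret exponent of every nontrivial class of finite Natarajan dimension that contains the optimal router. If its star number is finite, queries do not change the exponent. If it is infinite, as for linear routers, then $T^{\max\{2,1+\alpha\}/(2+\alpha)}$ well-placed queries attain the full-feedback exponent. In that case random and warm-start queries need a budget of $T^{1-o(1)}$, and queries confined to the half of the prompts with the smallest true gaps leave the regret at $T^{1/2+o(1)}$.

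## 1 Introduction

The best generative model varies from prompt to prompt, and running every model on every prompt is expensive. BALROG (Anonymous, n.d.) proposes a compromise. A contextual bandit chooses the model, and a limited number of *queries* reveal the rewards of all models. Its *Delta* rule queries when the two leading models are nearly tied. This raises two questions: how much regret can a given budget remove, and which prompts should receive it?

The Lipschitz setting in which BALROG is analysed leaves little to gain. For regular prompt densities in dimension $d$ and margin exponent $\alpha\le d$, every classifier trained on $T$ examples has worst-case excess risk $\Omega(T^{-(1+\alpha)/(2+d)})$ (Audibert & Tsybakov, 2007, Theorem 3.5). A router frozen at a random round is such a classifier. So even full feedback leaves regret $\Omega(T^{1-(1+\alpha)/(2+d)})$, an exponent that KNN-UCB attains without queries (Reeve et al., 2018). The polylogarithmic bound stated for BALROG therefore cannot hold when query rounds incur regret, as they do in its experiments.

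We study general classes of routers, where queries can change the exponent even with two models. Playing the runner-up on a prompt with gap $\delta$ costs $\delta$ in regret, whereas a query costs one unit of budget whatever the gap. Queries should thus replace the expensive trials, which are those on clear prompts. Such prompts need checking whenever the class allows a small exception to hide among them.

We make three contributions.

- We give the minimax regret over finite classes containing the optimal router, up to logarithmic factors. The formula is joint in the horizon, budget, number of models, class size and margin function on $[0,1/4]$ (Theorems 4.1 and 4.2). Partial queries at equal compute cannot beat it.
- AUDIT attains this rate under a hard budget without knowing the margin. Given an online reward regressor, a second version is computationally efficient.
- For fixed $G$, Tsybakov margins and every nontrivial class of finite Natarajan dimension containing the optimal router, we find the exact exponents of optimal, prompt-blind and idealized Delta querying (Theorem 5.1). For linear routers with $\alpha=1$ and $B=T^{2/3}$, they are $1/3$, $4/9$ and $1/2$.

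## 2 Related works

Hu et al. (2025) treat prompt-wise model selection as a contextual bandit, and Wei et al. (2026) study routing with limited feedback. For a class $\Pi$, Exp4 has regret $O(\sqrt{GT\log|\Pi|})$ (Auer et al., 2002), and SquareCB has an analogous bound given a regressor (Abe & Long, 1999; Foster & Rakhlin, 2020). Foster et al. (2021) show that large gaps alone do not improve on $\sqrt T$, and relate fast rates to disagreement coefficients and star numbers. Our hard instances follow theirs. With full feedback, a margin does give fast rates (Tsybakov, 2004). We determine what happens between these two ends.

Extra observations without contexts are studied by Yun et al. (2018) and Degenne et al. (2018). Square-root observation probabilities come from Avner et al. (2012) and Seldin et al. (2014). Bounding a variance term by the regret itself appears in Gaillard et al. (2014) and, for decoupled exploration, in Rouyer & Seldin (2020). We use both ideas. Best-action queries (Russo et al., 2024; Bacchiocchi et al., 2026) are answered before the choice and earn reward directly, whereas ours only supply information.

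In active learning, Hanneke & Yang (2015) introduced the star number and showed that querying helps under Tsybakov noise even when it is infinite. Sekhari et al. (2023) bound regret and queries in selective sampling through eluder dimensions and disagreement coefficients. Our learner also has a second source of information, its own plays, and Remark 5.2 shows that the two sources together can be polynomially better than either one.

## 3 Problem definition

The pairs $(X_t,Y_t)$ are i.i.d., with $Y_t\in[0,1]^G$ and arbitrary dependence between coordinates. In round $t$ the learner sees $X_t$, chooses $g_t$ and observes $Y_t^{g_t}$. It may then query the whole vector $Y_t$, at most $B\le T$ times in total. We take $G,T\ge2$.

Let $f_g(x)=\mathbb E[Y^g\mid X=x]$, let $\pi^\star(x)$ be a best model, and put
$$\Delta_g(x)=f_{\pi^\star(x)}(x)-f_g(x),\qquad \Delta(x)=\min_{g\ne\pi^\star(x)}\Delta_g(x).$$
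The regret counts every round, including query rounds:
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{g_t}(X_t).$$

**Margin.** Let $F$ be a distribution function on $[0,1]$. An instance *has margin $F$* if $\mathbb P(\Delta(X)\le\delta)\le F(\delta)$ for all $\delta$. Ties count as gaps of zero. The Tsybakov margin is $F_\alpha(\delta)=\min\{1,(4\delta)^\alpha\}$.

**Structure.** The learner is given $L\ge1$ and one of the following.

- **(P)** A class $\Pi$ of maps from prompts to models, with $\ln|\Pi|\le L$. Its approximation error is $A=T\min_{\pi\in\Pi}\mathbb E\Delta_{\pi(X)}(X)$.
- **(R)** An online regressor that sees $X_t$ and predicts $\hat f_t\in[0,1]^G$. For any rule choosing the set $O_t$ of observed models before $Y_t$ is seen, it satisfies $\mathbb E\sum_{t\le T}\max_{g\in O_t}(\hat f_t(g)-f_g(X_t))^2\le L$. Here we set $A=0$.

One well-specified square-loss regressor per model gives (R), with $L$ the sum of their regret bounds.

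## 4 The AUDIT algorithm

Set $J=\lceil\log_2T\rceil$ and $b=B/(301J)$. If $b<L$, AUDIT runs Exp4 or SquareCB without queries. Otherwise let $\tau=\sqrt{L/b}\le1$. The algorithm works in epochs, each with a guess $r$ of the attainable regret, a learning rate $\eta$ and a query price $\lambda$.

**Algorithm 1: AUDIT**

```
for j = 0, ..., J-1:
    r = 2^j L,  η = L/(4r),  λ = τ²/η
    reset the weights to uniform, or restart the regressor
    repeat (stopping at time T):
        observe X_t and classify the round as audit or exploration
        play g_t
        draw Z_t ~ Bernoulli(q_t) and query if Z_t = 1
        update the estimates and record the charge c_t
    until the epoch's total of c_t + λ Z_t reaches 1200 r
play any remaining rounds arbitrarily, without queries
```

### 4.1 Reward estimation

Under (P), AUDIT keeps a distribution $w_t$ on $\Pi$. Let $p_t(g)$ be the weight of the policies recommending $g$ at $X_t$. Let $a_t$ maximize $p_t$, and let $u_t=1-p_t(a_t)$ be the weight that disagrees with it. AUDIT plays $g_t\sim p_t$ and updates $w_{t+1}(\pi)\propto w_t(\pi)e^{-\eta\hat\ell_t(\pi(X_t))}$, where
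$$\hat\ell_t(g)=\begin{cases}Z_t\,(Y_t^{a_t}-Y_t^g)/q_t&\text{in an audit round,}\\ \mathbb 1\{g_t=g\}(1-Y_t^g)/p_t(g)&\text{in an exploration round.}\end{cases}\tag{1}$$

### 4.2 Active querying

Exploration rounds have $q_t=0$.

**Policy version.** A round is an audit round when disagreement is small, namely when $\tau^2+\tau\sqrt{u_t}\le\eta G$. The query probability in audit rounds, and the charge in all rounds, are
$$q_t=\min\{1,\eta(1+\sqrt{u_t}/\tau)\},\qquad c_t=\min\{\eta G,\tau^2+\tau\sqrt{u_t}\}+\eta u_t.$$

**Regression version.** Let $a_t$ maximize $\hat f_t$ and write $\hat\Delta_{t,g}=\hat f_t(a_t)-\hat f_t(g)$. Put $\hat\Delta_t=\min_{g\ne a_t}\hat\Delta_{t,g}$ and $z_t=\max\{\hat\Delta_t,\tau\}$. A round is an audit round when the estimated gap is large, namely when $\tau^2/z_t\le\eta G$. AUDIT then plays $a_t$ and uses $q_t=\min\{1,\eta/z_t\}$.

Otherwise it plays each $g\ne a_t$ with probability $p_t(g)=1/(G+\hat\Delta_{t,g}/\eta)$, and $a_t$ with the remaining probability. In all rounds,
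$$c_t=\min\{\eta G,\tau^2/z_t\}+\eta\mathbb 1\{\hat\Delta_t\le\eta\}.$$

This threshold points the opposite way from the Delta rule. When queries are cheap, every round is eligible for one. As their price rises, the most ambiguous prompts lose them first.

### 4.3 Theoretical analysis

#### 4.3.1 Regret guarantee

With $1/0=\infty$, define
$$\phi_r(\delta)=\min\Big\{\frac{GL}{r},\sqrt{\frac LB},\frac{L}{B\delta}\Big\}+\frac Lr\,\mathbb 1\Big\{\delta\le\frac Lr\Big\}.$$
The minimum takes the cheaper of exploring and querying at gap $\delta$. The last term remains even under full feedback. Call $r$ *sufficient* if $r\ge L$ and $T\int\phi_r\,dF\le r$, and let
$$\rho(L,B)=\min\big\{T,\ \inf\{r: r\text{ is sufficient}\}\big\}.$$
Any number above a sufficient one is sufficient. If $k\ge1$ and $r$ is sufficient for $(L,B)$, then $kr$ is sufficient for both $(kL,B)$ and $(L,B/k)$. Hence
$$\max\{\rho(kL,B),\rho(L,B/k)\}\le k\rho(L,B).\tag{2}$$

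**Theorem 4.1 (Upper bound).** *Under (P) or (R), AUDIT makes at most $B$ queries. There is a universal constant $C$ such that, for every $F$ and every instance with margin $F$,*
$$R(T)\le A+C\min\big\{A+\rho(L,B)\log T,\ \sqrt{GLT}\big\}.$$

**Theorem 4.2 (Lower bound).** *For all $G,T$ and every integer $D\ge1$, there is a class $\Pi$ with $\ln|\Pi|\le D\ln(GT)$ and the following property. For every $B\le T$, every $F$ with $F(1/4)=1$ and every learner, some instance with margin $F$ and $\pi^\star\in\Pi$ has*
$$R(T)\ge c\,\rho(D,B)/\log T,$$
*where $c>0$ is universal. This holds even if the learner may spend $(G-1)B$ extra model calls on arbitrary partial queries.*

By (2), the bounds match within a factor $O(\log^3(GT))$. The proofs are in Appendices A and B. The formula is also sharp for a standard class, as Appendix C shows.

**Corollary 4.3.** *Let $G=2$, $F(1/4)=1$ and $p\ge2$. Over instances with margin $F$ whose optimal router is a halfspace in $\mathbb R^p$, the minimax regret is $\rho(p,B)$ up to powers of $\log T$.*

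**Remark 4.4.** For the hard margin $F(\delta)=\mathbb 1\{\delta\ge1/4\}$, the definition gives $\rho\asymp\min\{T,\sqrt{GLT},LT/B\}$. If also $A=0$, BALROG's budget $T/\log T$ gives AUDIT regret $O(L\log^2T)$. By Theorem 4.2, polylogarithmic regret in general requires $B\ge T/\mathrm{polylog}\,T$.

#### 4.3.2 Time and space complexity

Apart from model calls, the policy version needs $O(|\Pi|+G)$ memory and time per round. The regression version needs $O(G)$ beyond the cost of the regressor.

## 5 Evaluation of query rules

We compare three kinds of learner by their minimax regret.

- An *unrestricted* learner may use any query rule.
- A *blind* learner decides whether to query before seeing $X_t$. This includes random queries and warm starts.
- An *ideal Delta* learner is told $\Delta(X_t)$, and may query only if it is at most the lower median of $\Delta(X)$. This idealizes BALROG's quantile-calibrated rule by replacing estimated gaps with true ones.

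For fixed $G$, a class $\Pi$ has finite Natarajan dimension exactly when, for some $v\ge1$, it labels any $n$ prompts in at most $(n+1)^v$ ways. We assume the usual measurability conditions. Call $\Pi$ *nontrivial* if two of its members agree on one prompt and differ on another.

A *star* of size $n$ consists of prompts $x_1,\dots,x_n$ and policies $\pi_0,\dots,\pi_n\in\Pi$ such that, for $i,j\ge1$, we have $\pi_i(x_j)\ne\pi_0(x_j)$ exactly when $i=j$. The *star number* is the supremum of these sizes.

**Theorem 5.1.** *Fix $G$, $\alpha>0$, $\beta\in[0,1]$ and a nontrivial class $\Pi$ of finite Natarajan dimension. Let $B=\lceil T^\beta\rceil$ and $\bar\alpha=\min\{\alpha,1\}$. Over instances with margin $F_\alpha$ and $\pi^\star\in\Pi$, the minimax regret is $T^{e+o(1)}$, with $e$ as follows.*

| Learner | Finite star number | Infinite star number |
|---|---|---|
| Unrestricted | $\frac1{2+\alpha}$ | $\max\big\{\frac1{2+\alpha},\min\{\frac12,\frac{1-\bar\alpha\beta}{2-\bar\alpha}\}\big\}$ |
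| Blind | $\frac1{2+\alpha}$ | $\min\big\{\frac12,\frac{1+\alpha(1-\beta)}{2+\alpha}\big\}$ |
| Ideal Delta | $\frac1{2+\alpha}$ | $\frac12$ |

For $1/2<\beta<1$, the last column increases strictly from top to bottom. Its first entry reaches the full-feedback value at $\beta=\max\{2,1+\alpha\}/(2+\alpha)$.

**Remark 5.2.** Suppose the star number is infinite. Appendix C.2 proves two further facts.

1. Every learner with worst-case regret $R=o(\sqrt T)$ makes $\Omega(T/R)$ expected queries on some instance whose top-two gaps all equal $1/4$. Querying clear prompts is therefore necessary.
2. Let $\alpha<1$ and $1/2<\beta\le1/(1+\alpha)$. Learning from plays alone, or from query rounds alone, gives regret $\Omega(\sqrt T)$. Combining them gives an exponent below $1/2$.

## 6 Conclusion

For a fixed number of models and a well-specified class of finite dimension under a Tsybakov margin, the star number decides whether queries can improve the regret exponent. When they can, the learner must check clear prompts, and it can leave the most ambiguous ones to ordinary exploration. Our conclusions concern worst-case rates. They leave logarithmic gaps, and they do not contradict the finite-horizon gains reported for the Delta rule on particular datasets.

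## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Anonymous. BALROG: Contextual bandits meets active learning for online generative model selection. Manuscript under review, n.d.
- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- O. Avner, S. Mannor and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.
- F. Bacchiocchi, M. Castiglioni, A. Marchesi and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- R. Degenne, E. Garcelon and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. *UAI*, 2018.
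- M. Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- X. Hu, H. Leung and F. Farnia. An online learning approach to prompt-based selection of generative models and LLMs. *ICML*, 2025.
- H. Reeve, J. Mellor and G. Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*, 2018.
- C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.
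- M. Russo et al. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.
- W. Wei et al. Online learning with LLM experts from limited feedback. arXiv:2609.05820, 2026.
- D. Yun, A. Proutiere, S. Ahn, J. Shin and Y. Yi. Multi-armed bandit with additional observations. *POMACS*, 2018.

# Appendix

## A The regret bound

### A.1 Notations

In this appendix, $\phi_r$ and sufficiency refer to $(L,b)$, so that
$$\phi_r(\delta)=\min\{4\eta G,\tau,\tau^2/\delta\}+4\eta\mathbb 1\{\delta\le4\eta\}.$$
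Write $\Delta_t=\Delta(X_t)$. Let $R_t$ be the expected regret of round $t$ given the past and $X_t$. Under (P), let $\pi^\circ$ attain $A$ and put $A_t=\Delta_{\pi^\circ(X_t)}(X_t)$. Under (R), put $A_t=0$.

Let $\mathsf S[\cdot]$ denote the expected sum over one epoch, given the history at its start. Whether round $t$ lies in the epoch is known before $X_t$ arrives. Since $\phi_r$ is nonnegative and nonincreasing,
$$\mathsf S[A_t]\le A,\qquad \mathsf S[\phi_r(\Delta_t)]\le r\quad\text{if $r$ is sufficient.}\tag{3}$$

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *Suppose $b\ge L$. In both versions, $\lambda q_t\le c_t\le3$, and:*

*(a) $\mathsf S[R_t-A_t]\le4r+2\mathsf S[c_t]$.*

*(b) $\mathsf S[c_t]\le150r$ if $r$ is sufficient and $r\ge A$, or if $r\ge\sqrt{GLT}$.*

*Proof.* The first inequalities follow from $\lambda\eta=\tau^2$ and $\tau,\eta\le1$. Also $c_t\le\eta(G+1)\le GL/r$, which gives (b) when $r\ge\sqrt{GLT}$.

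**Policy version.** In audit rounds $q_t\ge\eta$, so $\eta\hat\ell_t\ge-1$ in all rounds. Applying $e^{-z}\le1-z+z^2$, valid for $z\ge-1$, to the total unnormalized weight gives
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\pi^\circ(X_t))\big)\le\frac L\eta+\eta\sum_t\langle p_t,\hat\ell_t^2\rangle.\tag{4}$$
Given the past and $X_t$, the summand on the left has mean $R_t-A_t$.

In an exploration round, $\eta\langle p_t,\hat\ell_t^2\rangle$ has conditional mean at most $\eta G\le c_t$. In an audit round $\hat\ell_t(a_t)=0$, so this mean is at most $\eta u_t/q_t\le\eta u_t+\tau\sqrt{u_t}\le c_t$. Thus
$$\mathsf S[R_t-A_t]\le4r+\mathsf S[c_t],\tag{5}$$
which proves (a).

Next, $R_t\ge(1-p_t(\pi^\star(X_t)))\Delta_t\ge u_t\Delta_t$. We also have
$$\tau\sqrt{u_t}\le\frac{u_t\Delta_t}4+\min\Big\{\tau,\frac{\tau^2}{\Delta_t}\Big\},\qquad \eta u_t\le\frac{u_t\Delta_t}4+\eta\mathbb 1\{\Delta_t\le4\eta\}.$$
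Since $\tau^2\le\min\{\tau,\tau^2/\Delta_t\}$, it follows that $c_t\le R_t/2+2\phi_r(\Delta_t)$. For sufficient $r\ge A$, (3) and (5) give
$$\mathsf S[c_t]\le\tfrac12(A+4r+\mathsf S[c_t])+2r.$$
Hence $\mathsf S[c_t]\le9r$.

**Regression version.** Drop the index $t$. Put $e_g=|\hat f(g)-f_g(X)|$, $e=\max_ge_g$ and $\sigma=\max\{\tau,\eta\}$. Let $E$ be the conditional mean of $\max_{g\in O}e_g^2$. By (R), $\mathsf S[E/\eta]\le4r$.

For (a), it suffices to show $R\le2c+E/\eta$. In exploration rounds $c\ge\eta G$, and the claim follows from the inverse-gap inequality $R\le2\eta G+\sum_gp(g)e_g^2/(4\eta)$ (Foster & Rakhlin, 2020, Lemma 3).

In audit rounds $q=\eta/\max\{\hat\Delta,\sigma\}$, so $E/\eta\ge e^2/\max\{\hat\Delta,\sigma\}$. If $R>0$, then $R+\hat\Delta\le2e$. When $\hat\Delta\ge\sigma$, this gives $R\le e^2/\hat\Delta\le E/\eta$. When $\hat\Delta<\sigma$, we have $c\ge\sigma$, and so $R\le2e\le\sigma+e^2/\sigma\le c+E/\eta$.

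For (b), we show $c\le4\phi_r(\Delta)+36E/\eta$ in three cases.

*Case 1: $\hat\Delta\ge\Delta/2$.* Comparing terms gives $c\le2\phi_r(\Delta)$.

*Case 2: $\Delta\le2\sigma$.* Here $c\le2\min\{\eta G,\sigma\}\le4\phi_r(\Delta)$.

*Case 3: $\Delta>2\max\{\hat\Delta,\sigma\}$.* Here $c\le\tau+\eta\le\Delta$. Let $h=\pi^\star(X)$ if this differs from $a$, and otherwise let $h$ be the estimated runner-up. Then $e_a+e_h$ is at least $\Delta+\hat\Delta_h$ in the first situation and $\Delta-\hat\Delta_h$ in the second. In both,
$$\max\{e_a,e_h\}\ge(\Delta+\hat\Delta_h)/6.$$
Each of $a,h$ is observed with probability at least $\eta/(\Delta+\hat\Delta_h)$. In audit rounds this holds because $q\ge\eta/\Delta$. In exploration rounds it holds because $\eta G<\tau<\Delta$ and $p(a)\ge1/G$. Therefore $E/\eta\ge\Delta/36\ge c/36$.

Summing and using (3) gives $\mathsf S[c_t]\le148r$. ∎

*Proof of Theorem 4.1.* Suppose first that $b<L$. There are no queries, and the regret is at most $\min\{T,A+C\sqrt{GLT}\}$. Also $\phi_r\ge\min\{GL/r,1\}$, so $\rho(L,b)\ge\min\{T,\sqrt{GLT}\}$. The claim follows from (2).

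Now let $b\ge L$. Since $\lambda=4r/b$, an epoch makes at most $300b+1\le301b$ queries. The total is at most $B$.

Put
$$r^\circ=\min\big\{\max\{\rho(L,b),A\},\sqrt{GLT}\big\}.$$
As $L\le b\le T$, we have $r^\circ\ge L$. We show $R(T)\le A+Cr^\circ$, and may assume $r^\circ<T$.

In any epoch with $r>r^\circ$, Lemma A.1 gives $\mathsf S[c_t+\lambda Z_t]\le300r$. By Markov's inequality, that epoch reaches its threshold with conditional probability at most $1/4$.

In every epoch $\sum_tc_t\le1203r$, so $\mathsf S[R_t-A_t]\le2410r$. The same bound covers the leftover rounds, viewed as an epoch with $r=2^JL\ge T$.

Let $r_1\le2r^\circ$ be the first number of the form $2^jL$ exceeding $r^\circ$. Then
$$R(T)-A\le2410\Big(2r_1+r_1\sum_{k\ge1}2^k4^{-k}\Big)=O(r^\circ).$$
Finally, (2) gives $\rho(L,b)\le301J\rho(L,B)$. ∎

## B The lower bound

### B.1 Hard instances

Take prompts $x_0$ and $x_{j,i}$ for $j\le D$ and $i\le T$. A parameter $\theta$ has $D$ coordinates, each equal to $0$ or to a pair $(i,g)$ with $g\ge2$. The policy $\pi_\theta$ chooses model 1, except that it chooses $g$ at $x_{j,i}$ when $\theta_j=(i,g)$. These policies form $\Pi$, and $|\Pi|\le(GT)^D$.

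Given $n\le T$, $m\in(0,1]$ and $\varepsilon\in(0,1/4]$, define a family of instances indexed by the $\theta$ that use only indices $i\le n$.

- Each $x_{j,i}$ with $i\le n$ has probability $w=m/(Dn)$, and its rewards are independent Bernoulli variables.
- At $x_{j,i}$, model 1 has mean $1/2$. Model $g\ge2$ has mean $1/2+\varepsilon$ if $\theta_j=(i,g)$, and $1/2-\varepsilon$ otherwise.
- The prompt $x_0$ has probability $1-m$. There model 1 earns $\delta_0$ and the others earn $0$. We take $\delta_0=1$ unless stated otherwise.

The optimal router is $\pi_\theta$. With $\delta_0=1$, the instance has margin $F$ whenever $m\le F(\varepsilon)$. The function $\Delta(x)$ does not depend on $\theta$, so revealing it gives no information. The learner may also know $n,m,\varepsilon$.

Draw the $\theta_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on the $k=n(G-1)$ pairs. Let $N_{j,i,g}$ count all observations of $g$ at $x_{j,i}$. Let $\bar N$ be the average of $\mathbb E[N_{j,i,g}\mid\theta_j=0]$ over the $Dk$ triples. We always have $\bar N\le Tw$.

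**Lemma B.1.** *(a) If $\bar N\le1/(32\varepsilon^2)$, some instance of the family has regret at least $Tm\varepsilon/(4n)$.*

*(b) Fix $m$ and $\varepsilon$. Suppose that, for all $n$ and $\theta$, the regret is at most $R$ and the expected number of extra calls away from $x_0$ is at most $(G-1)Q$. Then every $r\ge\max\{1,5R\}$ satisfies*
$$Tm\le\frac r\varepsilon+\frac{256r^2}{DG}+\frac{128r\varepsilon Q}{D}.\tag{6}$$

*Proof.* Consider the probability, given the history before round $t$, that the learner would play $g$ if shown $x_{j,i}$. Let $U_{j,i,g}\in[0,1]$ be its average over $t$. The expected number of such plays is $Tw\,\mathbb EU_{j,i,g}$. Let $\bar U_0$ and $\bar U_1$ be the averages over triples of $\mathbb E[U_{j,i,g}\mid\theta_j=0]$ and $\mathbb E[U_{j,i,g}\mid\theta_j=(i,g)]$.

Fix the other coordinates of $\theta$. By the chain rule, the KL divergence from the transcript law under $\theta_j=0$ to that under $\theta_j=(i,g)$ is the mean of $N_{j,i,g}$ under the former, multiplied by
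$$2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2.$$
Pinsker's and Jensen's inequalities give $\bar U_1\le\bar U_0+\sqrt{8\varepsilon^2\bar N}$. The regret averaged over $\theta$ is therefore at least
$$\frac{DTw\varepsilon}2\,(k\bar U_0+1-\bar U_1)\ge\frac{Tm\varepsilon}{2n}\Big(1-\sqrt{8\varepsilon^2\bar N}\Big).$$
This proves (a).

For (b), we may assume $Tm\varepsilon\ge r$. Take $n=\lfloor Tm\varepsilon/r\rfloor$, which lies in $[1,T]$ and is at least $Tm\varepsilon/(2r)$. Since $R<r/4$, part (a) forces $\bar N>1/(32\varepsilon^2)$.

When $\theta_j=0$, each observation counted by $N_{j,i,g}$ is either an extra call or a play costing $\varepsilon$. Hence $Dk\bar N/2\le R/\varepsilon+(G-1)Q$, and so
$$r+\varepsilon(G-1)Q\ge\frac{Dk}{64\varepsilon}\ge\frac{D(G-1)Tm}{128r}.$$
Rearranging and using $G-1\ge G/2$ gives (6). ∎

### B.2 Proof of Theorem 4.2

Let $R$ be the learner's worst-case regret. Lemma B.1(a), with $n=1$, $\varepsilon=1/4$ and $m=\min\{1,D/(2T)\}$, gives $R\ge\min\{D,T\}/32$.

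Put $r=32R$. If $r\ge T/1032$ we are done, so assume $D\le r<T/1032$. Inequality (6) holds with $Q=\min\{B,Tm\}$ whenever $m\le F(\varepsilon)$. We show that $r'=515r\log_2T$ is sufficient for $(D,B)$.

**The second term of $\phi_{r'}$.** Take $\varepsilon=D/(256r)$ and $m=F(\varepsilon)$. The last term of (6) is at most $Tm/2$, so $Tm\le768r^2/D$. Since $r'\ge256r$,
$$T\,(D/r')\,F(D/r')\le3r.$$

**The first term.** Put $\tau=\sqrt{D/B}\ge T^{-1/2}$. This term is at most $\chi(\delta)=\min\{GD/r,\tau,\tau^2/\delta\}$.

Suppose $\tau>1/4$, so that $B<16D$. Taking $\varepsilon=1/4$ and $m=1$ in (6) gives $T\le516r+256r^2/(DG)$. Thus $T\int\chi\,dF\le TGD/r\le512r$.

Suppose instead $\tau\le1/4$. For $\delta\le1/4$, take $\varepsilon=\max\{\delta,\tau\}$ and $m=F(\delta)$. Then $\chi(\delta)\le\min\{\varepsilon,GD/r,D/(B\varepsilon)\}$. Multiplying (6) by $\chi(\delta)$ gives
$$TF(\delta)\chi(\delta)\le385r.$$
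The function $\chi$ is constant on $[0,\tau]$ and satisfies $\chi(\delta/2)\le2\chi(\delta)$. Let $K$ be the first integer with $2^{-K}\le\tau$, so that $K-1\le\frac12\log_2T$. Then
$$T\int\chi\,dF\le2T\sum_{i=2}^KF(2^{-i})\chi(2^{-i})\le385r\log_2T.$$

In both cases $T\int\phi_{r'}\,dF\le r'$, so $\rho(D,B)=O(R\log T)$. ∎

## C Proofs of Corollary 4.3 and Theorem 5.1

### C.1 Reduction to finite classes

Divide the rounds after the first into at most $J$ blocks $(2^k,2^{k+1}]$. Before block $k$, form $\Pi_k\subseteq\Pi$ by keeping one policy for each labelling of the first $2^k$ prompts. We can take $L=O(v\log T)$ as a bound on $\ln|\Pi_k|$.

By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-T^{-2}$, every policy agreeing with $\pi^\star$ on those prompts differs from it on mass $O(v2^{-k}\log T)$. On this event the block has approximation error $O(v\log T)$. The failure events contribute $O(1)$ regret.

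Run AUDIT on each block with budget $B/J$. The quantity $\rho$ is nondecreasing in $T$, and $\rho(v,B)\ge\min\{v,T\}$. Theorem 4.1 and (2) therefore give
$$R(T)=O\big(\rho(v,B)\log^4T\big).\tag{7}$$

*Proof of Corollary 4.3.* The upper bound is (7) with $v=p+1$.

For the lower bound, take $D=\lfloor p/2\rfloor$ orthogonal planes. Place the $x_{j,i}$ at distinct points of the unit circle in plane $j$, and $x_0$ at the origin. Let $\omega$ be the sum of the points selected by $\theta$. On these prompts, $\pi_\theta$ chooses model 2 exactly when $\langle\omega,x\rangle\ge1$. Theorem 4.2 and (2) complete the proof. The construction also shows that halfspaces have infinite star number. ∎

From now on, constants may depend on $\Pi,G,\alpha$, and $\tilde O$ hides powers of $\log T$.

### C.2 Lower bounds

We use Appendix B with $D=1$ and two relevant models at each prompt, relabelled as needed. All other models earn $0$, so playing or querying them gives no advantage.

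Nontriviality lets us embed the family with $n=1$. Choose $m=F_\alpha(\varepsilon)$ with $Tm\varepsilon^2=1/32$. For all three kinds of learner, Lemma B.1(a) gives
$$R=\Omega(T^{1/(2+\alpha)}).\tag{8}$$

If the star number is infinite, a star of size $T+1$ embeds every family, with one of its points serving as $x_0$. With $r=\max\{1,5R\}$, inequality (6) becomes
$$Tm\le r/\varepsilon+128r^2+128r\varepsilon Q.\tag{9}$$

**Unrestricted learners.** Taking $\varepsilon=1/4$ and $m=1$ gives $T=O(r^2+rQ)$, which proves Remark 5.2(1). With $Q=B$, it gives $r=\Omega(\min\{\sqrt T,T/B\})$. Together with (8), this settles $\alpha\ge1$.

Let $\alpha<1$. If $\beta\ge2/(2+\alpha)$, then (8) is the required bound. Otherwise (8) implies $B=O(r^2)$. Take $\varepsilon=\min\{1/4,r/B\}$, $m=F_\alpha(\varepsilon)$ and $Q=B$. Then (9) gives $Tm=O(r^2)$, so
$$r=\Omega\big(\min\{\sqrt T,(TB^{-\alpha})^{1/(2-\alpha)}\}\big).$$

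**Blind learners.** The decision to query is independent of $X_t$, so we may take $Q=Bm$. Choose $\varepsilon=\min\{1/4,T/(256rB)\}$ and $m=F_\alpha(\varepsilon)$. The last term of (9) is at most $Tm/2$, and $r/\varepsilon=O(r^2)$. Hence $Tm=O(r^2)$, which gives
$$r=\Omega\big(\min\{\sqrt T,(T^{1+\alpha}B^{-\alpha})^{1/(2+\alpha)}\}\big).$$

**Ideal Delta learners.** Take $\varepsilon=1/4$, $m=1/2$ and $\delta_0=2^{-1/\alpha}/4$. These instances have margin $F_\alpha$, and the lower median of the gap is $\delta_0$. Queries occur only at $x_0$, so $Q=0$ and $r=\Omega(\sqrt T)$.

**Remark 5.2(2).** For a learner that makes no queries, use the last bound. For one that learns only from query rounds, the proof of Lemma B.1(a) applies with $N_{j,i,g}$ counting only those rounds, so $\bar N\le B$. Take $n=1$, $\varepsilon=(32B)^{-1/2}$ and $m=F_\alpha(\varepsilon)$. The regret is $\Omega(TB^{-(1+\alpha)/2})$, which is $\Omega(\sqrt T)$ in the stated range.

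### C.3 Upper bounds for arbitrary star number

Exp4 on each block has regret $\tilde O(\sqrt T)$ without queries. This covers ideal Delta learners and all $\beta\le1/2$. Assume now that $\beta>1/2$.

**Unrestricted learners.** For $0<a<\bar\alpha$, we have $\int\delta^{-a}dF_\alpha<\infty$ and
$$\min\Big\{\frac{Gv}r,\frac v{B\delta}\Big\}\le\frac{Gv}r\Big(\frac r{GB\delta}\Big)^a.$$
So $r\ge v$ is sufficient for $(v,B)$ once $r^2\ge C_aT\big((r/B)^a+r^{-\alpha}\big)$. Therefore
$$\rho(v,B)=O_a\big((TB^{-a})^{1/(2-a)}+T^{1/(2+\alpha)}\big).$$
Apply (7) and let $a\uparrow\bar\alpha$.

**Blind learners.** Query independently with probability $q=B/(2T)$. Stopping when the budget runs out changes the regret by at most $Te^{-B/6}=o(1)$. Put $\eta=(q^\alpha/T)^{1/(2+\alpha)}$, which is at most $q$ for large $T$.

In each block, run the weights of Section 4.1 with this fixed $\eta$. Use the first estimator in (1) when $u_t\le q$, and the second otherwise. The conditional mean of $\eta\langle p_t,\hat\ell_t^2\rangle$ is at most
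$$G\eta\min\{1,u_t/q\}\le R_t/2+G\eta\mathbb 1\{\Delta_t\le2G\eta/q\}.$$
By (4), the regret is $\tilde O(1/\eta+T\eta(\eta/q)^\alpha)=\tilde O(1/\eta)$. This is the claimed exponent.

### C.4 Upper bound for finite star number

We use policy elimination (Dudík et al., 2011) on the disagreement region, without queries. Let $s$ be the star number, $\kappa=\alpha/(1+\alpha)$ and $\mathcal E(\pi)=\mathbb E\Delta_{\pi(X)}(X)$. The margin condition gives
$$\mathbb P(\pi\ne\pi^\star)\le\inf_{\delta>0}\{F_\alpha(\delta)+\mathcal E(\pi)/\delta\}=O(\mathcal E(\pi)^\kappa).$$

For finite $V\subseteq\Pi$, let $\mathrm{DIS}(V)$ be the set of prompts on which its members disagree. It lies in the union of the sets $\{\pi\ne\pi^\star\}$ over $\pi\in V$. In a minimal subfamily with the same union, each set has a point belonging to no other. These points form a star centred at $\pi^\star$, so the subfamily has at most $s$ sets (cf. Hanneke & Yang, 2015). Thus
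$$\mathbb P(\mathrm{DIS}(V))=O\big(\max_{\pi\in V}\mathcal E(\pi)^\kappa\big).\tag{10}$$

**Phases.** In block $k$, let $\pi^\circ$ minimize $\mathcal E$ over $\Pi_k$. On the event of C.1, $\mathcal E(\pi^\circ)=\tilde O(2^{-k})$. Start with $V=\Pi_k$ and run phases with $\epsilon=1,1/2,1/4,\dots$. A phase lasts $N=\lceil\Lambda\epsilon^{\kappa-2}\rceil$ rounds, where $\Lambda\ge1$ is a polylogarithmic factor chosen below.

We maintain the invariant that $\pi^\circ\in V$ and $\mathcal E(\pi)\le\mathcal E(\pi^\circ)+\epsilon$ for all $\pi\in V$. A phase starts only if $\epsilon\ge2^{-k-1}$. Consequently $\mathcal E=\tilde O(\epsilon)$ on $V$, and (10) gives $\mathbb P(\mathrm{DIS}(V))=\tilde O(\epsilon^\kappa)$.

**Play within a phase.** Keep a distribution $w_t$ on $V$, initially uniform, and let $p_t$ be the induced distribution on models. Outside $\mathrm{DIS}(V)$, play the common recommendation. Inside it, sample from $p'_t=(1-G\gamma)p_t+\gamma$, where $\gamma=\epsilon/(2G)$. Since $w_t$ is fixed before $X_t$ arrives, the expected regret per round is $\tilde O(\epsilon)$.

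Put
$$\nu_t(\pi)=\frac{\mathbb 1\{X_t\in\mathrm{DIS}(V)\}}{p'_t(\pi(X_t))},\qquad w_{t+1}(\pi)\propto w_t(\pi)e^{\gamma\nu_t(\pi)}.$$
We have $\gamma\nu_t\le1$ and $\langle w_t,\nu_t\rangle\le2G\,\mathbb 1\{X_t\in\mathrm{DIS}(V)\}$. Applying $e^z\le1+2z$ on $[0,1]$ to the total weight gives, for every $\pi\in V$,
$$\sum_t\nu_t(\pi)\le L/\gamma+4G\,\#\{t:X_t\in\mathrm{DIS}(V)\}.$$
By Chernoff's bound, this is $\tilde O(1/\epsilon+N\epsilon^\kappa)$ with probability at least $1-T^{-2}$.

**Elimination.** Score $\pi$ by $S_t(\pi)=\nu_t(\pi)Y_t^{g_t}\mathbb 1\{g_t=\pi(X_t)\}\in[0,1/\gamma]$. Given the past and $X_t$, the score has variance at most $\nu_t(\pi)$ and mean $f_{\pi(X_t)}(X_t)\mathbb 1\{X_t\in\mathrm{DIS}(V)\}$. These means are i.i.d., with variance $\tilde O(\epsilon^\kappa)$. Their expectation $M(\pi)$ equals $-\mathcal E(\pi)$ plus a constant common to all of $V$.

Apply Freedman's inequality to the scores minus their conditional means, and Bernstein's inequality to those means. After a union bound over $V$, with probability $1-O(T^{-2})$ a completed phase satisfies
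$$\max_{\pi\in V}\Big|\sum_tS_t(\pi)-NM(\pi)\Big|=\tilde O\big(\sqrt{N\epsilon^\kappa}+1/\epsilon\big).$$
Choose $\Lambda$ so that the right side is at most $N\epsilon/8$. Keep the policies whose average score is within $\epsilon/4$ of the best. Then $\pi^\circ$ survives, and every survivor has $\mathcal E(\pi)\le\mathcal E(\pi^\circ)+\epsilon/2$. This preserves the invariant.

Each phase costs
$$\tilde O(\min\{\epsilon^{\kappa-1},T\epsilon\})=\tilde O\big(T^{(1-\kappa)/(2-\kappa)}\big)=\tilde O\big(T^{1/(2+\alpha)}\big).$$
There are $O(\log^2T)$ phases in all, and the failure events contribute $O(1)$. This matches (8) and completes the proof of Theorem 5.1. ∎
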